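# All Robust Subspace Costs from One Cauchy Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust cost of a subspace is the sum of its Euclidean distances to $n$ given points in $\mathbb R^d$. Levin, Sevekari and Woodruff find a nearly optimal $k$-dimensional subspace in a turnstile stream through a sequence of reductions. The last one multiplies by a Cauchy matrix and takes medians. We ask what this step does when all the earlier ones are removed.

We show that it preserves the cost of *every* $k$-dimensional subspace simultaneously, within $1\pm\epsilon$ and with probability $1-\delta$, using $O((k+\log(1/\delta))/\epsilon^2)$ rows. This row count is optimal in all three parameters, even for finding one good subspace. For $d\ge\log n$, answering all cost queries in a turnstile stream takes $\Theta(kd/\epsilon^2)$ words. The upper bound rests on a general reduction: an oblivious sketch that works for hyperplanes in $\mathbb R^{k+1}$ works for $k$-dimensional subspaces in every dimension.

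## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$. Robust subspace approximation asks for a $k$-dimensional subspace $F$ that nearly minimizes
$$\mathrm{cost}(F)=\sum_i \mathrm{dist}(F,a_i).$$
One minimizer is often not enough. Constraints on $F$ may arrive after the data is gone, or candidates may be chosen in light of earlier answers. We therefore want a summary of $A$ from which we can compute
$$\widehat{\mathrm{cost}}(F)\in(1\pm\epsilon)\,\mathrm{cost}(F)\quad\text{for all $F$ with }\dim F\le k. \tag{1}$$

The objective was proposed as a robust form of PCA in [7], and [4] gives hardness results and a $(1+\epsilon)$-approximation. Strong coresets achieve (1). Their size was made independent of $n$ and $d$ in [18], and the best bounds for weighted row subsets are now $\tilde O(k/\epsilon^4)$ [22] and then $\tilde O(k/\epsilon^2)$ [14]. These constructions inspect the rows before sampling them, so they do not apply when the rows keep changing.

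For such inputs, Levin, Sevekari and Woodruff [12] show that one good subspace can be found from $ZA$, where $Z$ is oblivious and has $\mathrm{poly}(k\log(nd)/\epsilon)$ rows. Related turnstile algorithms appear in [16]. For guarantee (1), the best oblivious bound we know comes from applying the median embedding of [1] to the whole column space of $A$. It uses $\tilde O(d/\epsilon^2)$ rows. For *squared* distances, $O(k/\epsilon^2)$ oblivious rows suffice [5], and [6] derives this from a moment bound for subspace embeddings. Those arguments use the fact that the cost is quadratic.

**Our Contributions.** The algorithm of [12] builds a crude coreset, improves it twice by residual sampling, and reduces the number of columns. Only then does it apply a dense Cauchy matrix $C$, a Gaussian matrix, and a sum of column medians. We show that these last three operations achieve (1) on their own. With $P_F$ the projection onto $F$ and $g$ a standard Gaussian vector, the estimator is
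$$\widehat{\mathrm{cost}}(F)=\sqrt{\pi/2}\;\mathbb E_g\,\big\|CA(I-P_F)g\big\|_{\mathrm{med}} .$$
It needs $O((k+\log(1/\delta))/\epsilon^2)$ rows, with no other logarithms. We prove that no oblivious $Z$ does better, whatever the decoder, even for the original task of [12].

The same sketch gives short algorithms for that task. In particular, the truncated SVD of $CA$, with $O(k)$ rows, is an $O(\sqrt k)$-approximation. The polynomial time algorithm of [12] achieves $\sqrt{\log d}\,(\log\log d)\,\mathrm{poly}(k)$.

Our reduction to hyperplanes applies to every oblivious sketch $ZA$ and to $p$-th powers of distances for every $p>0$. It gives the optimal number of rows for (1) up to constants when $1\le p\le2$, and up to logarithms when $p>2$.

*Streaming Model.* A turnstile update adds an integer to one entry of $A$, and so changes one column of $CA$. We assume that all entries stay bounded by $\mathrm{poly}(nd)$, that $n\ge k/\epsilon^2$, and that words have $O(\log(nd))$ bits. Including random seeds, our sketch takes $O(k(d+\log n)/\epsilon^2)$ words. We show that every turnstile algorithm for (1), linear or not, needs $\Omega(kd/\epsilon^2)$ words. The subspace sketch bounds of [13], applied in $\mathbb R^{k+1}$, do not grow with $d$.

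*Distributed Model.* Suppose $s$ machines with shared randomness hold matrices that sum to $A$. Each sends its sketch to a coordinator, who can then evaluate every subspace. This takes one round and $O(skd/\epsilon^2)$ words.

There are two limitations. Since $C$ is dense, forming $CA$ takes $O(\mathrm{nnz}(A)\,k/\epsilon^2)$ time, whereas the leading term in [12] is $O(\mathrm{nnz}(A))$. Also, our lower bounds do not exclude a smaller two-sided sketch that finds only one good subspace.

## 2 Notation and Terminology

We write $M_{i*}$ and $M_{*j}$ for rows and columns, and $Q_F=I-P_F$. The letters $K$ and $c$ denote large and small positive constants that depend only on $p$ and may change between uses. Throughout, $\epsilon,\delta\in(0,1/3]$.

**Definition 2.1** (Costs). *Let $\|M\|_{2,p}^p=\sum_i\|M_{i*}\|_2^p$ and $\mathrm{cost}_p(F)=\|AQ_F\|_{2,p}^p$. Let $F^*$ minimize $\mathrm{cost}=\mathrm{cost}_1$ over $k$-dimensional subspaces, and let $\Delta^*=\mathrm{cost}(F^*)$.*

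**Definition 2.2** (Cost sketch). *A $(k,\epsilon,\delta)$ cost sketch in dimension $d$ is a random matrix $Z\in\mathbb R^{m\times n}$ and a decoder with the following property. For each fixed $A\in\mathbb R^{n\times d}$, with probability $1-\delta$, the decoder maps $(Z,ZA,F)$ into $(1\pm\epsilon)\,\mathrm{cost}_p(F)$ for all $F$ with $\dim F\le k$.*

For $p\in[1,2]$, let $X_p$ be a symmetric $p$-stable variable, scaled so that $|X_p|$ has median $1$. It has a continuous positive density, and $X_1$ is standard Cauchy. Fix $K_0\ge5$ with $\Pr[|X_p|\ge t]\le K_0/t$ for all $t>0$.

**Definition 2.3** (Stable matrix). *A random $C\in\mathbb R^{m\times n}$, with $m$ odd, is $(p,\zeta)$-stable if its rows are i.i.d. and, whenever $\|y\|_p=1$ and $t>0$,*
$$\big|\Pr[|C_{1*}y|\le t]-\Pr[|X_p|\le t]\big|\le\zeta,\qquad \Pr[|C_{1*}y|\ge t]\le K_0/t .$$

A matrix of independent copies of $X_p$ is $(p,0)$-stable. We allow $\zeta>0$ only so that $C$ can be stored with short seeds.

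**Definition 2.4** ($\Phi_p$). *Let $\|z\|_{\mathrm{med}}$ be the median of the $|z_j|$, and let $\gamma_p=\mathbb E|N(0,1)|^p$. Set*
$$\Phi_p(B)=\gamma_p^{-1}\,\mathbb E_g\|Bg\|_{\mathrm{med}}^p .$$

Up to scaling, $\Phi=\Phi_1$ is the expectation of the quantity $\|BG\|_{\mathrm{med},1}$ of [12], where $G$ is a Gaussian matrix. Medians of stable projections were introduced by Indyk [10].

Each $M_{i*}g$ is normal with variance $\|M_{i*}\|_2^2$. Linearity and Minkowski's inequality therefore give, for every $p>0$,
$$\mathbb E\|Mg\|_p^p=\gamma_p\|M\|_{2,p}^p,\qquad \big(\mathbb E\|Mg\|_p^{4p}\big)^{1/4}\le\gamma_{4p}^{1/4}\|M\|_{2,p}^p. \tag{2}$$

## 3 Algorithm Overview

A median sketch with $m$ rows is accurate on a fixed subspace of $\mathbb R^n$ of dimension about $\epsilon^2m$. The reductions in [12] serve to put every relevant residual in one such subspace. Without them there are two obstacles.

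First, the residuals $AQ_Fg$ fill the column space of $A$, and the sketch sends some of them to zero. For a fixed $F$ such errors are rare, but $F$ may be chosen after seeing $C$. A union bound over $F$ would have to pay for about $kd$ parameters.

We avoid the union bound. A random $(k+1)$-dimensional subspace of $\mathbb R^d$ meets *every* $F^\perp$, and it does so in a uniformly random direction of $F^\perp$. Hence the average error over $F^\perp$ is controlled by the worst error over a random $(k+1)$-dimensional subspace. The latter does not involve $F$ (Section 4.1).

Second, the sketch fails on a few of these random subspaces, and its error there is unbounded. We need high moments of the worst error over a subspace. We obtain them from VC theory and Helly's theorem (Section 4.2).

---
**Algorithm 1** ALLCOSTS

**Input:** $A\in\mathbb R^{n\times d}$ as a stream

1. $C\leftarrow$ stable matrix with $m$ rows // as in Thm. 3.1
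2. Maintain $B=CA$
3. On query $F$, **return** $\Phi_p(BQ_F)$

---

We state the guarantee with an optional side matrix $U$. Taking $r=0$ gives (1). Taking $U$ to be the all-ones column, and storing $CU$, gives the costs of all affine flats of dimension at most $k$.

**Theorem 3.1** (All Costs). *Fix $p\in[1,2]$, $A\in\mathbb R^{n\times d}$ and $U\in\mathbb R^{n\times r}$. Let $C$ be $(p,c\epsilon)$-stable with $m\ge K(k+r+\log(1/\delta))/\epsilon^2$ rows. With probability $1-\delta$, every matrix $M=(A-UY)Q_F$ with $Y\in\mathbb R^{r\times d}$ and $\dim F\le k$ satisfies*
$$\Phi_p(CM)\in(1\pm\epsilon)\|M\|_{2,p}^p\qquad\text{and}\qquad \mathbb E_g\|CMg\|_{\mathrm{med}}^{2p}\le K\|M\|_{2,p}^{2p}.$$

*Proof.* For a subspace $L\subseteq\mathbb R^n$ define its distortion
$$\mathcal E(L)=\sup_{y\in L,\ \|y\|_p=1}\big|\|Cy\|_{\mathrm{med}}^p-1\big|,$$
with $\mathcal E(\{0\})=0$. Let $G\in\mathbb R^{d\times(k+1)}$ be a standard Gaussian matrix independent of $C$. Let $L_G=\mathrm{ColSpan}[AG\mid U]$ and $q=k+r+4+\lceil\ln(1/\delta)\rceil$. Section 4 proves two statements.

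1. For every fixed $C$ and every $M$ as above (Lemma 4.2),
$$\Big(\mathbb E_g\big(\|CMg\|_{\mathrm{med}}^p-\|Mg\|_p^p\big)^2\Big)^{1/2}\le K\big(\mathbb E_G\,\mathcal E(L_G)^4\big)^{1/4}\,\|M\|_{2,p}^p. \tag{3}$$
2. For every fixed $G$ we have $\mathbb E_C\,\mathcal E(L_G)^q\le\eta^q$, where $\eta=K(\sqrt{q/m}+\zeta)$ and $\zeta=c\epsilon$ (Lemma 4.3).

By Fubini's theorem and Markov's inequality, $\mathbb E_G\,\mathcal E(L_G)^q\le(e\eta)^q$ with probability at least $1-e^{-q}\ge1-\delta$. Since $q\ge4$, the right side of (3) is then at most $Ke\eta\|M\|_{2,p}^p$. For suitable constants in the theorem, this is at most $\gamma_p\epsilon\|M\|_{2,p}^p$. Both claims now follow from (2). $\square$

The second claim makes queries efficient. A median of means over $O(\epsilon^{-2}\log(1/\delta'))$ fresh vectors $g$ evaluates any query within $1\pm2\epsilon$ of the true cost, with probability $1-\delta'$.

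We next return to $p=1$ and find a good subspace from $B$ alone. Here $K_1$ is the constant of Lemma 5.1.

---
**Algorithm 2** FINDSUBSPACE

**Input:** $B=CA$, with $m=\Theta(k/\epsilon^2)$ rows

1. $F_0\leftarrow$ top $k$ right singular subspace of $B$, and $\sigma\leftarrow\|BQ_{F_0}\|_F$
2. If $\sigma=0$, **return** $F_0$
3. $\mathcal N\leftarrow$ an $\frac{\epsilon\sigma}{2K_1km}$-net of the ball of radius $3K_1\sqrt m\,\sigma$ in $\mathrm{RowSpan}(B)$
4. Estimate the cost of each span of at most $k$ vectors $B_{j*}-w$, with $j\in[m]$ and $w\in\mathcal N$
5. **return** the span of least estimated cost, extended to dimension $k$

---

**Theorem 3.2** (Finding a Subspace). *With probability $9/10$, $\mathrm{cost}(F_0)\le K\sqrt m\,\Delta^*$ and Algorithm 2 returns a subspace of cost $(1+O(\epsilon))\Delta^*$. For $\epsilon=1/3$, line 1 alone gives an $O(\sqrt k)$-approximation in time $O(dk^2)$. The full algorithm takes time*
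$$d\,\mathrm{poly}(k/\epsilon)+\exp\big(O(k^2\epsilon^{-2}\log(k/\epsilon))\big).$$

The reduction behind Theorem 3.1 needs nothing special about medians.

**Theorem 3.3** (Hyperplanes Suffice). *Let $p>0$. Suppose $Z$ is a $(k,\epsilon,c\epsilon^2\delta)$ cost sketch in dimension $k+1$, possibly answering only hyperplane queries. Then the same $Z$, with a different decoder, is a $(k,3\epsilon,\delta)$ cost sketch in every dimension.*

**Theorem 3.4** (Optimality). *Let $1\le k<d$ and $\epsilon\le c$.*

1. *Let $p\in[1,2]$, and let $n$ be large enough in terms of $k,\epsilon,\delta$. Suppose that for each $A$, with probability $1-\delta$, a $(1+\epsilon)$-optimal subspace can be computed from $(Z,ZA)$, where $Z$ is oblivious. Then $Z$ has $\Omega((k+\log(1/\delta))/\epsilon^2)$ rows.*
2. *Let $p=1$ and $n\ge k/\epsilon^2$. A one-pass turnstile algorithm that achieves (1) with probability $2/3$ uses $\Omega(kd\,\epsilon^{-2}\log(nd))$ bits, even if its randomness is free.*
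3. *Let $p>2$ and $k\le\epsilon^2n^{2/p}$. The least number of rows of a $(k,\epsilon,1/3)$ cost sketch is $\Omega(kn^{1-2/p}/\epsilon^2)$ and $O(kn^{1-2/p}\epsilon^{-2}\log^2n)$.*

We prove Theorem 3.3 in Section 4.3, Theorem 3.2 in Section 5, and Theorem 3.4 in Section 6 and Appendix A.2.

## 4 From Hyperplanes to All Subspaces

### 4.1 Random Sections

**Lemma 4.1.** *Let $\dim F\le k$, and let $G\in\mathbb R^{d\times(k+1)}$ be standard Gaussian. Let $\theta_F$ be a unit vector in the kernel of $P_FG$, chosen as a measurable function of $P_FG$. Then $G\theta_F$ has the same distribution as $Q_Fg$.*

*Proof.* The kernel is nonzero because $P_FG$ has $k+1$ columns and rank at most $k$. We have $G\theta_F=Q_FG\theta_F$. The matrix $Q_FG$ is independent of $P_FG$, and hence of $\theta_F$. For each fixed unit vector $\theta$, the vector $Q_FG\theta$ is distributed as $Q_Fg$. $\square$

This is the Gaussian form of a classical fact of integral geometry. See [15] for distances to a fixed subspace under random projection. We use it to couple all queries to a single $G$.

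**Lemma 4.2.** *Inequality (3) holds for every $C$, $Y$ and $F$.*

*Proof.* Let $y=(A-UY)G\theta_F$. By Lemma 4.1, $y$ is distributed as $Mg$. Also $y=(AG)\theta_F-U(YG\theta_F)$ always lies in $L_G$. Thus
$$\big|\|Cy\|_{\mathrm{med}}^p-\|y\|_p^p\big|\le\mathcal E(L_G)\,\|y\|_p^p .$$
Square, take expectations over $G$, and apply Cauchy–Schwarz and (2). $\square$

Averaging a subspace guarantee over columns is also used for multiple regression in [2, 21]. There the columns lie in subspaces that do not depend on the query, as in our case $k=0$. Lemma 4.1 is what allows the projection $Q_F$ to vary.

### 4.2 Moments of the Median Embedding

Lemma F.1 of [1] gives $\mathcal E(L)\le\epsilon$ with constant probability, using $O(\ell\epsilon^{-2}\log(\ell/\epsilon))$ Cauchy rows when $\dim L=\ell$. We need a version with moments and without the logarithm.

**Fact 4.1** ([20, Theorem 8.3.23], with McDiarmid's inequality). *Take $m$ i.i.d. samples and a class of sets of VC dimension $v\ge1$. The largest difference $D$ between the empirical and true probabilities of a set in the class satisfies $\Pr[D>K\sqrt{v/m}+u]\le e^{-2mu^2}$.*

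**Lemma 4.3.** *Let $L$ be a fixed subspace with $\dim L\le q$, where $q\ge1$. If $C$ is $(p,\zeta)$-stable, $\zeta\le c$ and $m\ge Kq$, then*
$$\big(\mathbb E\,\mathcal E(L)^q\big)^{1/q}\le K\big(\sqrt{q/m}+\zeta\big).$$

*Proof.* The slabs $\{z:|\langle z,y\rangle|\le t\}$, for $y\in L$ and $t>0$, have VC dimension $O(q)$. Let $D$ be as in Fact 4.1, with the rows of $C$ as samples. Then $(\mathbb ED^q)^{1/q}\le K\sqrt{q/m}$.

Let $c_0>0$ bound the density of $|X_p|$ from below on $[1/2,3/2]$. Let $\mathcal B$ be the event $D+\zeta>c_0/4$, so that $\Pr[\mathcal B]\le e^{-cm}$. Outside $\mathcal B$, take any $u$ with $(D+\zeta)/c_0<u\le1/2$ and any $y\in L$ with $\|y\|_p=1$. More than half of the $|C_{j*}y|$ are at most $1+u$, and fewer than half are at most $1-u$. Therefore
$$\mathcal E(L)\le K(D+\zeta)\quad\text{outside }\mathcal B. \tag{4}$$

On $\mathcal B$ we use $\mathcal E(L)\le1+S^p$, where $S=\max\{\|Cy\|_{\mathrm{med}}:y\in L,\ \|y\|_p\le1\}$. We bound the tail of $S$ by a sample compression argument, in the sense of [8].

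Suppose $S\ge t\ge K_0$. Then there are a set $J$ of at least $m/2$ rows and signs $s_j$ for which the system
$$y\in L,\qquad\|y\|_p\le1,\qquad s_jC_{j*}y\ge t\quad(j\in J)$$
is feasible. For $I\subseteq J$, let $y_I$ be the unique solution of least Euclidean norm when only the rows in $I$ are kept.

The convex set $\{y\in L:\|y\|_p\le1,\ \|y\|_2<\|y_J\|_2\}$ and the $|J|$ halfspaces have empty intersection. By Helly's theorem, some $q+1$ or fewer of these sets have empty intersection. The first set must be among them, since all the halfspaces contain $y_J$. Hence $y_I=y_J$ for some $I$ with $|I|\le q$.

There are at most $5^m$ choices of $I$, $J$ and the signs. For a fixed choice, $y_I$ depends only on the rows in $I$. There are at least $m/2-q\ge m/4$ rows in $J\setminus I$, and each independently satisfies $|C_{j*}y_I|\ge t$ with probability at most $K_0/t$. So
$$\Pr[S\ge t]\le5^m(K_0/t)^{m/4}=(625K_0/t)^{m/4}.$$
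Integrating gives $\mathbb ES^a\le2(625K_0)^a$ for $0<a\le m/8$. Take $a=2pq$. By Cauchy–Schwarz,
$$\big(\mathbb E[\mathcal E(L)^q\mathbf 1_{\mathcal B}]\big)^{1/q}\le K\Pr[\mathcal B]^{1/(2q)}\le Ke^{-cm/q}\le K\sqrt{q/m}.$$
Together with (4), this proves the lemma. $\square$

### 4.3 Arbitrary Sketches

*Proof of Theorem 3.3.* Fix $A$. Let $\beta(Z)$ be the probability over $G$ that the given decoder errs on some hyperplane for the input $AG\in\mathbb R^{n\times(k+1)}$. Since $\mathbb E\beta(Z)\le c\epsilon^2\delta$, we have $\beta(Z)\le c\epsilon^2$ with probability $1-\delta$. Fix such a $Z$.

Given $F$, draw $G$, form $(ZA)G$, and query the hyperplane $\theta_F^\perp$. Its true cost for $AG$ is $\|AG\theta_F\|_p^p$. By Lemma 4.1 and (2), this has mean $\gamma_p\mathrm{cost}_p(F)$ and variance at most $K\,\mathrm{cost}_p(F)^2$.

Repeat $t=\lceil K/\epsilon^2\rceil$ times, average the answers, and divide by $\gamma_p$. By Chebyshev's inequality, the average of the true costs is within $1\pm\epsilon$ of its mean with probability $7/8$. All $t$ answers are accurate with probability at least $1-t\beta(Z)\ge7/8$. So the result lies in $(1\pm3\epsilon)\,\mathrm{cost}_p(F)$ with probability $3/4$.

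The new decoder returns a median of the distribution of this result. That number is a function of $(Z,ZA,F)$, and it is accurate for every $F$. $\square$

## 5 Finding a Subspace

In this section $p=1$.

### 5.1 Coarse Approximation

**Lemma 5.1.** *For a fixed $M$, with probability $99/100$, $\|CM\|_F\le K_1m\|M\|_{2,1}$.*

*Proof.* Scale so that $\|M\|_{2,1}=1$, and let $\xi_j=\|C_{j*}M\|_2$. If $\xi_j\ge t$, then $|C_{j*}Mg|\ge t/2$ with probability at least $1/2$ over $g$. Hence
$$\Pr[\xi_j\ge t]\le2\,\mathbb E_g\frac{2K_0\|Mg\|_1}{t}\le\frac{4K_0}{t}.$$
Integrating, $\mathbb E\min(\xi_j,t)^2\le8K_0t$. If $\|CM\|_F\ge t$, then $\sum_j\min(\xi_j,t)^2\ge t^2$. By Markov's inequality this has probability at most $8K_0m/t$. Take $K_1=800K_0$. $\square$

Write $P=P_{F^*}$, $Q=Q_{F^*}$ and $L=\mathrm{ColSpan}(AP)$, and let $r=\dim L\le k$. We condition on three events, each of probability $99/100$:

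- Theorem 3.1 holds with a basis of $L$ as the side matrix.
- $\mathcal E(L)\le1/2$, by Lemma 4.3 and Markov's inequality.
- $\|BQ\|_F\le K_1m\Delta^*$, by Lemma 5.1.

Every $z\in\mathbb R^m$ has $\|z\|_{\mathrm{med}}\le\sqrt{2/m}\,\|z\|_2$, so $\Phi(BQ_{F_0})\le\sqrt{\pi/m}\,\sigma$. Theorem 3.1 applies to $F_0$ even though $F_0$ depends on $C$. Using also the optimality of the SVD, we get
$$\Delta^*\le\mathrm{cost}(F_0)\le\frac{3\sigma}{\sqrt m},\qquad\sigma\le\|BQ\|_F\le K_1m\Delta^*. \tag{5}$$
This proves the claim about $F_0$ in Theorem 3.2, and it handles the case $\sigma=0$.

### 5.2 $(1+\epsilon)$-Approximation

**Lemma 5.2.** *If $\sigma>0$, some candidate in line 4 of Algorithm 2 has cost at most $(1+4\epsilon)\Delta^*$.*

*Proof.* If $r=0$, the zero subspace is optimal. Otherwise, $C$ is injective on $L$, so $BP$ has rank $r$ and the same row span as $AP$. Let $V=(BP)_{I*}$ consist of $r$ rows of $BP$ spanning the largest volume. Write $AP=UV$, where the columns of $U$ lie in $L$.

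Since $(CU)V=BP$, Cramer's rule shows that all entries of $CU$ lie in $[-1,1]$. As $\mathcal E(L)\le1/2$, each column of $U$ has $\ell_1$ norm at most $2$.

Let $W=\mathrm{RowSpan}(B)$, and let $R=2P_W-I$ be the reflection in $W$. Then $BR=B$, so $C(A-UVR)=C(A-UV)R$. Multiplying on the right by an orthogonal matrix does not change $\Phi$. Theorem 3.1, with $F=\{0\}$, therefore gives
$$\|A-UVR\|_{2,1}\le\frac{1+\epsilon}{1-\epsilon}\|A-UV\|_{2,1}\le(1+3\epsilon)\Delta^*.$$
Since $P_W=(I+R)/2$, convexity gives $\|A-UVP_W\|_{2,1}\le(1+3\epsilon)\Delta^*$.

Now $VP_W=B_{I*}-(BQ)_{I*}P_W$. By (5), the rows of $(BQ)_{I*}P_W$ lie in the ball of line 3. Rounding them to $\mathcal N$ turns $VP_W$ into a matrix $V'$ whose row span is a candidate. By (5) again,
$$\|U(VP_W-V')\|_{2,1}\le2k\cdot\frac{\epsilon\sigma}{2K_1km}\le\epsilon\Delta^*.$$
The cost of this candidate is at most $\|A-UV'\|_{2,1}\le(1+4\epsilon)\Delta^*$. $\square$

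A grid gives $|\mathcal N|=e^{O(m\log m)}$, so there are $e^{O(km\log m)}$ candidates. After we compute an orthonormal basis of $W$, each median of means estimate takes $\mathrm{poly}(m)$ time. This includes enough samples for all the estimates to be within $1\pm2\epsilon$ with probability $99/100$. Theorem 3.2 follows.

## 6 Lower Bounds

### 6.1 Number of Rows

We prove Theorem 3.4(1). As in the lower bounds of [9] and the work cited there, a Gaussian input turns any sketch into independent samples.

**Fact 6.1** (Fano and Bretagnolle–Huber, see [19, Chapter 2]). *Suppose $N\ge2$ distributions have pairwise KL divergence at most $\kappa$, and a test identifies each with error probability at most $\beta$. Then $\kappa\ge(1-\beta)\ln N-\ln2$ and $\kappa\ge\ln(1/(4\beta))$.*

We may take $d=k+1$. For larger $d$, pad with zero columns, project the output back, and extend it to a hyperplane. This does not increase its cost.

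Let $\mathcal Z$ be a maximal $1/16$-separated subset of the ball of radius $1/2$ in $\mathbb R^k$. Comparing volumes gives $|\mathcal Z|\ge8^k$. For $z\in\mathcal Z$, set
$$v=\Big(\sqrt{1-\|z\|_2^2},\,z\Big),\qquad\Sigma_v=I-\lambda vv^{\mathsf T},\qquad A=H\Sigma_v^{1/2}.$$
Here $H\in\mathbb R^{n\times(k+1)}$ is standard Gaussian, and $\lambda\le1/2$ is a large constant times $\epsilon$.

For large $n$, the uniform law of large numbers gives $\|Hx\|_p^p\in(1\pm\epsilon)n\gamma_p\|x\|_2^p$ for all $x$, with probability $1-\delta/10$. The hyperplane with unit normal $u$ then has cost
$$(1\pm\epsilon)\,n\gamma_p\big(1-\lambda\langle u,v\rangle^2\big)^{p/2}.$$
If it is $(1+\epsilon)$-optimal, comparison with $v^\perp$ gives $1-\langle u,v\rangle^2\le K\epsilon/\lambda$. For our choice of $\lambda$, this puts $u$ within $1/40$ of $\pm v$, which identifies $z$.

Condition on $Z$. We may assume its rows are orthonormal, so the rows of $ZA$ are at most $m$ independent samples from $N(0,\Sigma_v)$. The divergence per sample is
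$$\tfrac12\big(\operatorname{tr}(\Sigma_{v'}^{-1}\Sigma_v)-k-1\big)=\frac{\lambda^2(1-\langle v,v'\rangle^2)}{2(1-\lambda)}\le\lambda^2 .$$
Fact 6.1 with $\beta=1.1\delta\le0.37$ gives $m\lambda^2\ge\max\{0.6k,\ \ln(1/(4.4\delta))\}$. $\square$

### 6.2 Space in a Stream

We prove Theorem 3.4(2). Storing independent matrices at geometrically growing scales is the augmented indexing device of [3]. The work lies in reading a whole matrix back from sums of distances.

**Fact 6.2** (Contraction, [11, Theorem 4.12]). *Let $u_i$ be independent signs, and let $\phi_i$ be $\alpha$-Lipschitz with $\phi_i(0)=0$. For any vectors $b_i$,*
$$\mathbb E\sup_{\|z\|_2=1}\Big|\sum_iu_i\phi_i(\langle b_i,z\rangle)\Big|\le2\alpha\,\mathbb E\Big\|\sum_iu_ib_i\Big\|_2 .$$

By taking the median of $O(1)$ copies, we may assume the failure probability $\delta$ is any small constant. Replace $k$ by $\min(k,\lfloor d/2\rfloor)$, which loses at most a factor of $2$. Let $h=d-k\ge d/2$, $s=\lfloor c_1/\epsilon^2\rfloor$ and $T=\lceil\log_2(nd)\rceil$. The constants $c_1$ and $\tau\le1/3$ are chosen below.

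**The stream.** Alice has independent uniform sign matrices $S_1,\dots,S_T\in\{\pm1\}^{ks\times h}$, with rows indexed by $(j,i)\in[k]\times[s]$. She streams $\sum_t4^tS_t$ into the last $h$ columns and sends the memory state to Bob.

Fix $t$, and suppose Bob knows $S_{t+1},\dots,S_T$. He subtracts their contribution. He then draws independent signs $u_{ji}$ and adds $4^t\lceil\sqrt{kh/\epsilon}\rceil u_{ji}$ to column $j$ of row $(j,i)$. All entries are integers bounded by $\mathrm{poly}(nd)$.

After division by $4^t\sqrt h$, row $(j,i)$ is $(\Lambda u_{ji}e_j,\ b_{ji})$, where $\Lambda^2\ge k/\epsilon$. The entries of $b_{ji}$ have the signs of the corresponding row of $S_t$, and their magnitudes lie in $[2/3,4/3]/\sqrt h$.

**The queries.** For unit vectors $z_1,\dots,z_k\in\mathbb R^h$, let $X$ have rows $\tau z_j$. Bob queries the row spans of $[\Lambda I\mid X]$ and $[\Lambda I\mid-X]$. The squared distance from $(0,w)$ to the first of these is
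$$w^{\mathsf T}(I+X^{\mathsf T}X/\Lambda^2)^{-1}w\in\big[\|w\|_2^2/(1+\epsilon),\ \|w\|_2^2\big].$$
Row $(j,i)$ differs from $(0,\ b_{ji}-\tau u_{ji}z_j)$ by a vector of that subspace. So if the algorithm succeeds, Bob learns
$$f(X)=\sum_{j,i}\|b_{ji}-\tau u_{ji}z_j\|_2$$
to additive error $4\epsilon ks$, for all $X$ at once.

Let $\rho_{ji}^2=\|b_{ji}\|_2^2+\tau^2$, $\tilde b_{ji}=b_{ji}/\rho_{ji}$ and $y_j=\sum_iu_{ji}\tilde b_{ji}$. Then
$$\frac{f(-X)-f(X)}{2\tau}=\sum_j\langle y_j,z_j\rangle+\sum_{j,i}u_{ji}\,\phi_{ji}(\langle b_{ji},z_j\rangle), \tag{6}$$
where
$$\phi_{ji}(w)=\frac{\sqrt{\rho_{ji}^2+2\tau w}-\sqrt{\rho_{ji}^2-2\tau w}}{2\tau}-\frac{w}{\rho_{ji}}.$$
For $|w|\le\|b_{ji}\|_2$, both radicands are at least $1/9$, so $|\phi_{ji}'(w)|\le K\tau$. By Fact 6.2, the expected supremum over the $z_j$ of the absolute value of the last sum in (6) is at most $K\tau k\sqrt s$.

Bob chooses $\hat y_1,\dots,\hat y_k$ so that $\sum_j\langle\hat y_j,z_j\rangle$ is uniformly closest to his estimate of the left side of (6). His fit is at least as good as that of the true $y_j$. The triangle inequality gives
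$$\mathbb E\Big[\mathbf 1_{\mathrm{success}}\sum_j\|\hat y_j-y_j\|_2\Big]\le\eta k\sqrt s,\qquad\eta=\frac{8\sqrt{c_1}}{\tau}+2K\tau .$$
Choosing $\tau$ and then $c_1$ makes $\eta$ as small a constant as we wish.

**Decoding.** Let $\Pi$ be the projection onto the ball of radius $R\sqrt s$. It is $1$-Lipschitz, and $\|\Pi y-y\|_2^2\le\|y\|_2^4/(R^2s)$. Since $\|\tilde b_{ji}\|_2\le1$, we have $\mathbb E\|y_j\|_2^4\le3s^2$. Splitting the error at $\Pi y_j$ gives
$$\mathbb E\sum_j\|\Pi\hat y_j-y_j\|_2^2\le ks\big(4R\eta+8R^2\delta+6/R^2\big)\le ks/20,$$
once $R$ is large and $\eta,\delta$ are small.

Bob can restart from Alice's state with every choice of $u$, so he can compute $\hat b_{ji}=\mathbb E_u[u_{ji}\Pi\hat y_j]$. Since $\tilde b_{ji}=\mathbb E_u[u_{ji}y_j]$, Bessel's inequality gives
$$\mathbb E\sum_{j,i}\|\hat b_{ji}-\tilde b_{ji}\|_2^2\le ks/20 .$$
Every entry of $\tilde b_{ji}$ has square at least $4/(17h)>1/(5h)$. So in expectation, the signs of the $\hat b_{ji}$ disagree with $S_t$ on at most a quarter of its entries.

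Given the algorithm's random string and $S_{t+1},\dots,S_T$, the state therefore carries at least $(1-H_2(1/4))ksh$ bits of information about $S_t$, where $H_2$ is binary entropy. Summing over $t$ by the chain rule, the state has $\Omega(Tksh)=\Omega(kd\,\epsilon^{-2}\log(nd))$ bits. $\square$

## A Deferred Proofs

### A.1 Storing the Cauchy Matrix

Following [10], we use Nisan's generator [17]. For $b\ge\log n$, a seed of $O(b\log n)$ bits fools, to error $2^{-b}$, every read-once branching program of width $2^{O(b)}$ that reads $n$ blocks of $b+1$ bits. We give each row of $C$ its own seed.

**Lemma A.1.** *For $\zeta\in(0,1)$ there is a $(1,\zeta)$-stable matrix whose entries have $O(\log(n/\zeta))$ bits and whose rows each have a seed of $O(\log n\log(n/\zeta))$ bits.*

*Proof.* Let $b=\lceil K\log(2n/\zeta)\rceil$. Write a Cauchy variable as $X=\pm\tan(\pi V/2)$, with $V$ uniform on $[0,1)$. Define $\tilde X$ by rounding $V$ down to $b$ bits and then rounding the result toward zero to a multiple of $2^{-b}$. Then $\tilde X$ is symmetric and
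$$|\tilde X|\le\min(|X|,2^b),\qquad|\tilde X-X|\le K2^{-b}(1+X^2).$$

Let $\|y\|_1=1$ and take independent copies. With probability $1-\zeta/10$, the sum $\sum_iy_i\tilde X_i$ is within $\zeta/10$ of the Cauchy variable $\sum_iy_iX_i$.

For the tail, $\Pr[|\tilde X|>u]\le1/u$. So some term exceeds $t$ in magnitude with probability at most $1/t$. After such terms are replaced by zero, the sum has mean zero and variance at most $2t$. Thus $\Pr[|\sum_iy_i\tilde X_i|\ge t]\le3/t$.

Round $y$ to multiples of $2^{-b}\zeta/(10n)$. This changes the sum by at most $\zeta/10$ for every value of the random bits, and the rounded sum can be computed in width $2^{O(b)}$. Switching to the generator therefore shifts thresholds by at most $\zeta/5$ and probabilities by at most $2^{-b}$.

The density of $|X|$ is at most $1$, so the first condition of Definition 2.3 follows. For $1\le t\le2^b$, the tail is at most $3/(t-\zeta/5)+2^{-b}\le5/t$. For $t>2^b$ it is zero, and for $t<1$ the bound is trivial. $\square$

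With $\zeta=c\epsilon$, the sketch and its seeds occupy $O(m(d+\log n))$ words.

### A.2 Exponents Above Two

We prove Theorem 3.4(3). Its hypothesis implies $1/\epsilon\le n$.

*Upper bound.* By Theorem 3.3, it suffices to estimate $\|Ax\|_p$ for all $x$, where $A\in\mathbb R^{n\times(k+1)}$, with failure probability $c\epsilon^2$.

A scaled Gaussian matrix $Z_0$ with $O(k+\log n)$ rows gives, except with this probability, a seminorm $|x|=\|Z_0Ax\|_2$ with $\|Ax\|_2\le|x|\le2\|Ax\|_2$. Hence $\|Ax\|_p\le|x|\le2\sqrt n\,\|Ax\|_p$. From $Z_0A$ the decoder builds a $(c\epsilon/\sqrt n)$-net of $\{|x|=1\}$ in this seminorm, of size $n^{O(k)}$.

By [9], a linear sketch with $O(n^{1-2/p}\epsilon^{-2}\log n)$ rows estimates the $\ell_p$ norm of a fixed vector within $1\pm c\epsilon$, with probability $2/3$. The median of $O(k\log n)$ copies, drawn independently of $Z_0$, is accurate on the whole net with the required probability. Rounding a normalized query to the net changes $\|Ax\|_p$ by a factor $1\pm2c\epsilon$. If $|x|=0$, the answer is $0$.

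*Lower bound.* Again take $d=k+1$. Let $\mu=\mathbb E\|g\|_p=\Theta(n^{1/p})$, where $g\in\mathbb R^{n-1}$. With $H$, $\mathcal Z$ and $\lambda$ as in Section 6.1, let
$$A=H+e_iv^{\mathsf T},\qquad v=\mu(1,\lambda z),$$
where $z\in\mathcal Z$ and $i$ is uniform in $[n]$.

Let $H'$ be $H$ without row $i$. Since $\|\cdot\|_p\le\|\cdot\|_2$, the matrix deviation inequality [20, Theorem 11.1.5] gives $\mathbb E\sup_{\|x\|_2=1}\big|\|H'x\|_p-\mu\big|\le K\sqrt k$. Also $\mathbb E\|H_{i*}\|_2\le K\sqrt k$, and $\sqrt k\le K\epsilon\mu$ by hypothesis. So with probability $0.97$, for all unit $w\in\mathbb R^k$ and $x=(1,w)/\sqrt2$,
$$\|Ax\|_p/\mu=\big(1+2^{-p/2}(1+\lambda\langle z,w\rangle)^p\big)^{1/p}\pm K\epsilon .$$
The hyperplane costs thus determine every $\langle z,w\rangle$ to within $K\epsilon/\lambda$, which identifies $z$.

Reveal $i$ and $Z$, whose rows we take orthonormal. Then $ZA$ is a standard Gaussian matrix shifted by $Ze_iv^{\mathsf T}$. The divergence between two choices of $z$ is at most $\|Ze_i\|_2^2\mu^2\lambda^2/2$, which averages over $i$ to at most $m\mu^2\lambda^2/(2n)$. Fact 6.1 with $\beta=0.37$ gives $m=\Omega(kn^{1-2/p}/\epsilon^2)$. $\square$
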